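\documentclass[leqno,11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Rem}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Span}{\mathrm{span}}

\title{A Least Squares Proof of the Optimal Subspace Expansion Theorem
for Matrix Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a subspace $\V$ that is to be enlarged by one vector $Aw$,
$w\in\V$, so as to make the smallest angle with an eigenvector $x$ of $A$.
Building on work of Ye, Jia (SIAM J. Matrix Anal. Appl., 43 (2022),
pp. 584--604) expressed an optimal $w$, the enlarged subspace and the
resulting angle in terms of the residual $R=AV-V(V^HAV)$, where $V$ is an
orthonormal basis matrix of $\V$. We give a short proof of his theorem.
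Written with distances, the expansion problem is the linear least squares
problem $\min_{c,z}\|x-Vc-Rz\|$, whose two unknowns decouple. The proof
needs no rank assumption on $R$ and yields all the optimal vectors. The
optimal subspace is unique, with new basis vector
$RR^\dagger x/\|RR^\dagger x\|$, provided that $R^Hx\neq0$; otherwise no
$w$ reduces the angle. A few more lines recover the characterization of
optimal block expansions due to Arrieta Zuccalli, Massey and Stojanoff.
\end{abstract}

\noindent\textbf{Key words.} Eigenvalue problem, optimal expansion vector,
subspace expansion, least squares problem, principal angles

\smallskip
\noindent\textbf{AMS subject classifications.} 65F15, 15A18, 65F20

\section{Introduction}

Consider the approximation of a unit length eigenvector $x$ of
$A\in\C^{n\times n}$ from a subspace $\V$ of dimension $k$, $1\le k<n$.
The quality of a nonzero subspace $\U$ for this purpose is measured by
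\begin{equation}\label{angle}
\cos\angle(\U,x)=\|P_{\U}x\|,\qquad
\sin\angle(\U,x)=\min_{u\in\U}\|x-u\|,
\end{equation}
where $P_{\U}$ is the orthogonal projector onto $\U$; the minimum is
attained only at $u=P_{\U}x$. Many projection methods pass from $\V$ to
$\V_w=\V+\Span\{Aw\}$ for some $w\in\V$, which leads to the optimal
subspace expansion problem: {\em Find the vectors $w$ that solve}
\begin{equation}\label{problem}
\max_{w\in\V}\cos\angle(\V_w,x),\quad\mbox{\em or equivalently}\quad
\min_{w\in\V}\sin\angle(\V_w,x).
\end{equation}
We admit $w=0$, which does not affect the optimal value. Let
$(V,V_\perp)$ be unitary with $\V=\Span\{V\}$, write $P_V=VV^H$, and define
\begin{equation}\label{res}
R=AV-V(V^HAV)=(I-P_V)AV,\qquad \V_R=\V\oplus\Span\{R\}.
\end{equation}
The sum is orthogonal because $V^HR=0$.

Ye \cite{ye} posed the problem. We quote his solution in the form given
in \cite{jia}.

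Ye's result \cite[Theorem 1]{ye}: {\em If $R$ has rank at least two, then
$VR^\dagger x+Vc$ solves \eqref{problem} whenever $Rc=0$.}

Jia's main theorem \cite[Theorem 2.2]{jia} gives two further expressions
of $w_{opt}=VR^\dagger x$, describes $\V_{w_{opt}}$, and shows that this
subspace approximates $x$ as well as all of $\V_R$ does. His proof starts
from Ye's formula \cite[Lemma 1]{ye}
\begin{equation}\label{yelemma}
\cos^2\angle(\V_w,x)=\cos^2\angle(\V,x)+\cos^2\angle((I-P_V)Aw,x),
\qquad Aw\notin\V.
\end{equation}
It regards the last term as the Rayleigh quotient of a Hermitian matrix
pair, restricts the pair to a subspace on which it is definite, and
reduces it to a rank-one eigenproblem by an inverse square root. The
angles are then computed from the projector onto $\V_{w_{opt}}$.

The work closest to ours is that of Arrieta Zuccalli, Massey and Stojanoff
\cite{ams}, who avoid the matrix pair and treat invariant subspaces of any
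dimension. They observe that $\V_R=\V+A\V$ contains every expansion and
relax the problem to one over subspaces lying between $\V$ and $\V_R$.
They solve the relaxed problem by projecting the target onto $\V_R$, and
use a structural result on the intermediate subspaces
\cite[Proposition 4.2]{ams} to return to the original problem. Jia's
theorem is deduced from the block result in \cite[Remark 3.3]{ams}, for
$R$ of full column rank and $RR^\dagger x\ne0$.

In this paper we prove Jia's theorem directly. The point is that the
coefficient $\alpha$ in a vector $v+\alpha Aw$ of $\V_w$ can be absorbed
into $w$, so that the sine form of \eqref{problem} is already a linear
least squares problem. This is the classical device that turns maximizing
a correlation into a regression. The conclusions themselves are known from
\cite{ams,jia,ye}, and our contribution is the shorter derivation.

Section 2 contains the theorem, its proof and a comparison with the
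earlier proofs. Section 3 applies the argument to block expansions, and
Section 4 concludes.

We write $\|\cdot\|$ for the 2-norm, $\oplus$ for an orthogonal sum,
$\Span\{M\}$ and $\mathcal{N}(M)$ for the column space and null space of a
matrix $M$, and $M^\dagger$ for its Moore--Penrose inverse. Two textbook
facts about $M^\dagger$ are used \cite{gvl}: $MM^\dagger$ is the
orthogonal projector onto $\Span\{M\}$, and
$M^\dagger=U_2\Sigma^{-1}U_1^H$ if $M=U_1\Sigma U_2^H$ is a compact SVD.

\section{The optimal $w_{opt}$ and $\V_{w_{opt}}$ by least squares}

The following statement contains all of \cite[Theorem 2.2]{jia};
Remark~\ref{hyp} compares the hypotheses.

\begin{Thm}\label{main}
Let $x\in\C^n$ be any unit length vector, let $R$ and $\V_R$ be defined by
\eqref{res}, and put $p=P_Vx+RR^\dagger x$. Then
\begin{equation}\label{wopt}
w_{opt}:=VR^\dagger x=V(V_\perp^HAV)^\dagger V_\perp^Hx
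=((I-P_V)AP_V)^\dagger x
\end{equation}
solves \eqref{problem}, and
\begin{equation}\label{vopt}
(I-P_V)Aw_{opt}=RR^\dagger x,\qquad
\V_{w_{opt}}=\V\oplus\Span\{RR^\dagger x\}.
\end{equation}
The orthogonal projections of $x$ onto $\V_{w_{opt}}$ and $\V_R$ both
equal $p$. Hence
\begin{equation}\label{cosopt}
\cos\angle(\V_{w_{opt}},x)=\cos\angle(\V_R,x)=\|p\|,
\end{equation}
and this number is $\cos\angle(p,x)$ when $p\neq0$.

If $R^Hx\ne0$, the solutions of \eqref{problem} are exactly the vectors
$\beta w_{opt}+Vc$ with $\beta\ne0$ and $c\in\mathcal{N}(R)$. They all
generate $\V_{w_{opt}}$, and the columns of
$(V,RR^\dagger x/\|RR^\dagger x\|)$ are an orthonormal basis of it.
If $R^Hx=0$, then $p=P_Vx$ and every $w\in\V$ is a solution.
\end{Thm}

\begin{proof}
For $w=Vy$, definition \eqref{res} gives
\begin{equation}\label{vw}
(I-P_V)Aw=Ry,\qquad \V_w=\V\oplus\Span\{Ry\}.
\end{equation}
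Since $z=\alpha y$ runs through $\C^k$ as the scalar $\alpha$ and the
vector $y$ vary,
\begin{equation}\label{ls}
\min_{w\in\V}\sin\angle(\V_w,x)
=\min_{y,\alpha,c}\|x-Vc-R(\alpha y)\|
=\min_{c,z}\|x-Vc-Rz\|=\sin\angle(\V_R,x).
\end{equation}
Because $V^HR=0$, expanding the squares shows that
\begin{equation}\label{split}
\|x-Vc-Rz\|^2=\|x-Vc\|^2+\|x-Rz\|^2-1,
\end{equation}
which is smallest exactly when $Vc=P_Vx$ and $Rz=RR^\dagger x$. Thus $p$
is the point of $\V_R$ nearest to $x$, and $w=Vy$ is optimal if and only if
\begin{equation}\label{crit}
\alpha Ry=RR^\dagger x\quad\mbox{for some scalar }\alpha,
\end{equation}
in which case $p$ is also the nearest point of $\V_w$.

The vector $y=R^\dagger x$ satisfies \eqref{crit}. This proves that
$w_{opt}$ is optimal, and \eqref{vopt} and \eqref{cosopt} follow from
\eqref{vw} and \eqref{angle}, with $x^Hp=\|p\|^2$ giving
$\cos\angle(p,x)=\|p\|$ for $p\ne0$. If $R^Hx\ne0$, then
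$RR^\dagger x\ne0$, so \eqref{crit} says that
$y-\beta R^\dagger x\in\mathcal{N}(R)$ for some $\beta=1/\alpha\neq0$,
and \eqref{vw} gives the subspace and its basis. If $R^Hx=0$, then
$RR^\dagger x=0$ and $\alpha=0$ works for every $y$.

It remains to match the three expressions in \eqref{wopt}. They vanish if
$R=0$. Otherwise, a compact SVD $V_\perp^HAV=U_1\Sigma U_2^H$ yields the
compact SVDs $R=(V_\perp U_1)\Sigma U_2^H$ and
$(I-P_V)AP_V=(V_\perp U_1)\Sigma(VU_2)^H$, so all three equal
$VU_2\Sigma^{-1}U_1^HV_\perp^Hx$.
\end{proof}

\begin{Rem}\label{hyp}
In {\rm\cite{jia}}, $x$ is an eigenvector, $x\notin\V$, $Aw\notin\V$ and
$\cos\angle(\V,x)\ne0$. The last condition ensures $p\neq0$, and the
others are not needed above. If $R^Hx\ne0$ and $R$ has full column rank,
Theorem~\ref{main} shows that $w_{opt}$ is the only solution up to scaling.
For rank deficient $R$, the solutions differ also by vectors $Vc$ with
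$Rc=0$, as in Ye's result.
\end{Rem}

\begin{Rem}
The condition $R^Hx\neq0$ is implicit in {\rm\cite{jia}}, where
$RR^\dagger x$ is normalized, and explicit in {\rm\cite[Remark 3.3]{ams}}.
It does not follow from the hypotheses in Remark~\ref{hyp}. For
\[
A=\begin{pmatrix}0&0&1\\1&0&-1\\0&0&1\end{pmatrix},\qquad
V=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad
x=\frac1{\sqrt2}\begin{pmatrix}1\\0\\1\end{pmatrix},
\]
those hypotheses hold and $x$ belongs to the dominant eigenvalue $1$, yet
$R=(0,1,0)^T$ is orthogonal to $x$.
\end{Rem}

\begin{Rem}
Identity \eqref{split} plays the part of Ye's formula \eqref{yelemma}.
It involves no quotient, so there is no Rayleigh quotient to maximize and
no vanishing denominator to exclude. This removes the matrix pair, its
restriction and the eigenproblem used in {\rm\cite{jia}}. The use of
$\V_R$ as the benchmark for all expansions comes from {\rm\cite{ams}}.
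In \eqref{ls}, however, the two minima range over the same set of vectors,
so their equality is known before either is computed. No relaxed problem,
description of intermediate subspaces or result on principal angles is
required.
\end{Rem}

\section{Optimal block expansions}

Let $X=(x_1,\ldots,x_d)$ have orthonormal columns, with $d\le k$. For a
subspace $\U$ of dimension at least $d$, denote the principal angles
between $\U$ and $\Span\{X\}$ by
$\theta_1(\U)\le\cdots\le\theta_d(\U)$. Their sines are the singular
values of $(I-P_{\U})X$ \cite{ss}. For $Y\in\C^{k\times d}$, put
$\V_Y=\V+\Span\{AVY\}$. The characterization of optimal blocks in
\cite[Theorem 3.2]{ams} is now obtained one column at a time.

\begin{Thm}\label{block}
For every $Y\in\C^{k\times d}$ we have $\theta_i(\V_Y)\ge\theta_i(\V_R)$,
$i=1,\ldots,d$. Equality holds for all $i$ if and only if
$\Span\{RR^\dagger X\}\subseteq\Span\{RY\}$. In particular, it holds for
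$Y=R^\dagger X$.
\end{Thm}

\begin{proof}
As in \eqref{vw}, $\V_Y=\V\oplus\Span\{RY\}\subseteq\V_R$. Hence
$\|(I-P_{\V_Y})Xg\|\ge\|(I-P_{\V_R})Xg\|$ for all $g\in\C^d$, and the
Courant--Fischer characterization of singular values gives the
inequalities. Since
\[
\sum_{i=1}^d\sin^2\theta_i(\U)=\|(I-P_{\U})X\|_F^2
=\sum_{j=1}^d\sin^2\angle(\U,x_j),
\]
they are all equalities if and only if
$\sin\angle(\V_Y,x_j)=\sin\angle(\V_R,x_j)$ for each $j$. By \eqref{split}
with $x=x_j$ and $z=Yg$, this means that $RYg=RR^\dagger x_j$ for some
$g\in\C^d$.
\end{proof}

\begin{Rem}
In {\rm\cite{ams}} the subspace $\Span\{VY\}$ is required to have
dimension exactly $d$. Since $d\le k$, there is a $Y$ of rank $d$ with
$\Span\{Y\}\supseteq\Span\{R^\dagger X\}$, and every such $Y$ is optimal
by Theorem~\ref{block}.
\end{Rem}

\section{Conclusions}

We have shown that the optimal subspace expansion problem is the least
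squares problem \eqref{ls}, and have read Jia's theorem off its solution,
including the rank deficient case and the degenerate case $R^Hx=0$. The
same decoupling identity characterizes the optimal block expansions. The
formulas involve the unknown target and are therefore a priori results;
computable replacements for them are developed in \cite{ams,jia}.

\end{document}
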